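# Small or random step sizes remove the last-iterate logarithm for smooth convex mini-batch algorithms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient descent; Mini batches; Last iterate; Central limit theorem; Random step size; Convex optimization

## Abstract

Mini-batch stochastic gradient descent (SGD) is usually analyzed through an average of its iterates, although the last iterate is the one used. For general smooth convex losses and standard step sizes, the known last-iterate bounds lose a logarithmic factor in the number of steps $T$. We consider unconstrained problems with convex $L$-smooth components. We prove that this factor disappears when sums of the gradient noise at a minimizer become nearly Gaussian in far fewer than $1/(\eta L)$ steps, where $\eta$ is the current step size. For $n$ components and batch size $b$, it suffices that $\eta L(1+n/b)$ be below an inverse power of $\log(nT)$. In particular, on every such finite sum with a bounded solution set, unmodified SGD with $\eta_k=\eta_0/\sqrt{k+1}$ and $\eta_0\le 1/(2L)$ has expected last-iterate error at most $(\frac12+o(1))\eta_T\sigma^2$, where $\sigma^2$ is the mini-batch variance at a minimizer.

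A restriction on $n$ is necessary. We construct sums with additive noise that lose a factor of order $\log T/\log\log T$, although $n\eta L$ is an arbitrarily small power of $T$. Finally, independent step sizes that are uniform on $[0,\gamma]$, with $\gamma\le1/L$, remove the logarithm for every $n$. For $\gamma\le1/(32L)$ and strongly convex objectives, they make the mS2GD method with last-iterate snapshots converge linearly for every epoch length.

## 1. Introduction

Large learning problems are commonly solved by the SGD method of Robbins and Monro (1951), by its mini-batch form, or by variance-reduced methods such as SVRG (Johnson and Zhang, 2013) and mS2GD (Konečný et al., 2016). The classical analyses of these methods control an averaged or randomly selected iterate. Implementations usually keep the last one.

The mS2GD-RBB method of Yang et al. (2018) illustrates the difference. It uses a random Barzilai–Borwein step size in every inner iteration and takes the last inner iterate as the next snapshot. Its convergence proof equates the expected objective at that iterate with the mean over the epoch. This equality does not follow from the algorithm, but it raises a basic question.

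For which step sizes is the last iterate of a mini-batch algorithm as good as the average?

For nonsmooth convex functions, the last iterate loses a logarithmic factor (Shamir and Zhang, 2013; Harvey et al., 2019). Schedules that decay towards a known final time avoid the loss (Jain et al., 2019; Zamani and Glineur, 2023; Liu and Zhou, 2024), but no fixed horizon-free schedule does (Kornowski and Shamir, 2026). Koren and Segal (2020) asked what happens in fixed dimension. In dimension one with additive i.i.d. noise, a constant step size has no loss (Beretta et al., 2026a), whereas the schedule $\eta_0/\sqrt k$ can still lose $\log T$ (Beretta et al., 2026b).

For smooth convex components, Attia et al. (2025) and Garrigos et al. (2025) bounded the last iterate in terms of the variance at a minimizer. Schliserman and Koren (2026) obtained near-optimal bounds for all constant step sizes below $2/L$. For general convex losses, these bounds contain logarithmic factors, and the first two papers ask whether those factors can be removed. The continuous-time bounds of Fontaine et al. (2021) also contain logarithms.

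Our approach compares a process with a slightly slower copy of itself. Slowing SGD by omitting a fraction $\epsilon$ of its steps has a cost of order $\epsilon$ in squared distance. If the noise is Brownian, or the step sizes are uniformly distributed, the same slowdown can be obtained at a cost of order $\epsilon^2$. This removes the logarithm.

Couplings of diffusions run at different speeds appear in the work of Kuwada (2015) on heat flow. Randomly scaled updates were used for another purpose by Cutkosky et al. (2023) and Zhang and Cutkosky (2024).

We obtain three results.

- **Standard step sizes.** Under a quantitative central limit condition, the last iterate of unmodified SGD satisfies the classical bound for the averaged iterate, up to an absolute constant (Theorem 1). For small step sizes, the condition holds for finite sums, for bounded noise in fixed dimension, and for Gaussian noise in any dimension.
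- **Random step sizes.** Independent uniform step sizes give a bound without a logarithm, with no condition on $n$ or the dimension. They also justify last-iterate snapshots in mS2GD (Theorem 2).
- **Necessity of a condition.** With additive non-Gaussian noise, a constant step size can lose $\log T/\log\log T$ (Theorem 3). On the same objective, Gaussian noise with the same covariance loses only a constant.

Section 2 states the problem and Section 3 describes the algorithms. Section 4 contains the upper bounds and Section 5 the lower bound. Section 6 discusses limitations and Section 7 concludes. All proofs are in the Appendix.

## 2. Problem statement and background

We consider
$$\min_{w\in\mathbb R^d}F(w)=\mathbb E_i f_i(w).\tag{1}$$
In a *finite sum*, $i$ is uniform on $\{1,\dots,n\}$. A mini-batch $S$ consists of $b$ independent indices, and $F_S=\frac1b\sum_{i\in S}f_i$.

Let $\Omega_*$ be the set of minimizers, fix $w_*\in\Omega_*$, and write
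$$F_*=F(w_*),\qquad D=\|w_0-w_*\|,\qquad \sigma_*^2=\mathbb E\|\nabla f_i(w_*)\|^2,\qquad \sigma^2=\sigma_*^2/b.$$
The expected error of the $k$th iterate is $u_k=\mathbb EF(w_k)-F_*$. For a small constant step size $\eta$, the mean of $u_0,\dots,u_{T-1}$ is
$$O\!\left(\frac{D^2}{\eta T}+\eta\sigma^2\right).\tag{2}$$
Our aim is to prove the same bound for $u_T$.

The letter $C$ denotes absolute constants whose value may change, and $W_2$ is the quadratic Wasserstein distance.

## 3. The algorithms

### 3.1. Mini-batch SGD

With independent mini-batches $S_k$ and deterministic step sizes $\eta_k$, the iteration is
$$w_{k+1}=w_k-\eta_kG_k,\qquad G_k=\nabla F_{S_k}(w_k).\tag{3}$$

### 3.2. Uniform random step sizes

Here we use (3) with $\eta_k$ uniform on $[0,\gamma]$. The step sizes are independent of each other and of the mini-batches. The number of iterations is deterministic.

### 3.3. mS2GD with uniform random step sizes

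Algorithm 1 has the loop structure used by Yang et al. (2018), with a different step size rule.

> **Algorithm 1.** Parameters: $m$, $b$, $\gamma$ and $\widetilde w_0$.
>
> For $s=1,2,\dots$:
> 1. Set $w_0=\widetilde w=\widetilde w_{s-1}$ and compute $\nabla F(\widetilde w)$.
> 2. For $k=0,\dots,m-1$, draw $S_k$ and an independent $\eta_k$ uniform on $[0,\gamma]$, and set
> $$G_k=\nabla F_{S_k}(w_k)-\nabla F_{S_k}(\widetilde w)+\nabla F(\widetilde w),\qquad w_{k+1}=w_k-\eta_kG_k.$$
> 3. Set $\widetilde w_s=w_m$.

## 4. Convergence analysis

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient. The set $\Omega_*$ is nonempty, and $\sigma_*<\infty$.

**Assumption 2.** The step sizes satisfy $0<\eta_k\le1/(2L)$. The sequence $\eta_k$ is nonincreasing, and $(k+1)\eta_k$ is nondecreasing.

Assumption 1 is in force throughout. Assumption 2 concerns only deterministic step sizes. It allows $\eta_k=\eta_0(k+1)^{-a}$ for $0\le a\le1$.

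### 4.1. Standard step sizes

The vectors $\xi_k=\nabla F_{S_k}(w_*)$ are i.i.d. and centered. Their covariance $\Sigma$ has trace $\sigma^2$. Define
$$\varepsilon_T=\min_{\ell\in\{1,2,\dots\}}\left\{\ell\eta_TL+\frac1{\sigma^2}W_2^2\!\left(\frac{\xi_1+\dots+\xi_\ell}{\sqrt\ell},\,\mathcal N(0,\Sigma)\right)\right\},\tag{4}$$
with the second term omitted if $\sigma=0$. Thus $\varepsilon_T$ is small when the noise sums become nearly Gaussian in far fewer than $1/(\eta_TL)$ steps.

**Lemma 1.** *Let $\eta_TL\le1/2$, and suppose that one of the following cases holds.*

1. *The problem is a finite sum. Put $n_0=n\log^2(en)$.*
2. *We have $\sigma_*>0$ and $\|\nabla f_i(w_*)\|\le\beta$ almost surely. Put $n_0=A\log^2(eA)$, where $A=d\beta^2/\sigma_*^2$.*
3. *The vector $\nabla f_i(w_*)$ is Gaussian. Put $n_0=0$.*

*Then $\varepsilon_T\le C\big[(1+n_0/b)\,\eta_TL\big]^{1/3}$.*

**Proof.** See Appendix A.2. □

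The next lemma shows that the diffusion model of SGD has no logarithm. Let $Z_t$ be a Brownian motion with covariance $\Sigma$ per unit time, and consider
$$dX_t=-\nabla F(X_t)\,dt-\sqrt\eta\,dZ_t,\tag{5}$$
where $X_0$ is square integrable and independent of $Z$. The matrix $\Sigma$ may be singular.

**Lemma 2.** *Put $U(t)=\mathbb EF(X_t)-F_*$ and $B=U(0)+\eta\sigma^2$. For all $t,h>0$,*
$$U(t)\le B,\qquad U(t+h)\le U(t)+B\sqrt{h/t}.\tag{6}$$

**Proof.** See Appendix A.3. □

Our main theorem transfers this property to SGD. Let
$$R_T^2=\max_{T/2\le k\le T}\mathbb E\operatorname{dist}^2(w_k,\Omega_*).$$
Appendix A.1 shows that $R_T^2\le D^2+2\sigma^2\sum_{k<T}\eta_k^2$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $T\ge3$, and $\varepsilon_T\le(\log T)^{-4}$. For every $\delta\in(0,1]$, iteration (3) satisfies*
$$\mathbb EF(w_T)-F_*\le\Big(\frac12+C\delta^{1/6}+C\varepsilon_T^{1/4}\log T\Big)\eta_T\sigma^2+\frac{CR_T^2}{\delta\,\eta_TT}.\tag{7}$$
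*In particular, for a constant step size, the last iterate satisfies (2) with an absolute constant.*

**Proof.** See Appendix A.4. □

By Lemma 1, there is an absolute constant $c_0\in(0,1/2]$ such that the condition on $\varepsilon_T$ holds whenever
$$(1+n_0/b)\,\eta_TL\le c_0(\log T)^{-12}.\tag{8}$$

**Corollary 1.** *Let Assumption 1 hold.*

*(a) In any case of Lemma 1, let $D,\sigma>0$, $T\ge3$ and $\eta_k=D/(\sigma\sqrt T)$. If (8) holds, then*
$$\mathbb EF(w_T)-F_*\le \frac{CD\sigma}{\sqrt T}.$$

*(b) Fix a problem in case 1 or 2 of Lemma 1 for which $\Omega_*$ is bounded. Let $\eta_k=\eta_0(k+1)^{-a}$, where $0<\eta_0\le1/(2L)$ and $0<a\le1/2$. Then*
$$\limsup_{T\to\infty}\frac{\mathbb EF(w_T)-F_*}{\eta_T}\le\frac{\sigma^2}2.$$

**Proof.** See Appendix A.5. □

Three comments are in order.

- Under (8), part (a) removes the factor $\sqrt{\log T}$ from the tuned noise term of Attia et al. (2025).
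- With $a=1/2$, part (b) gives the rate $O(1/\sqrt T)$ for the usual horizon-free schedule. It needs no strong convexity, second derivatives, or nondegeneracy of the noise.
- For Gaussian noise, neither the hypothesis nor the bound depends on the dimension.

### 4.2. Random step sizes

The following lemma replaces the equality between the last and the mean objective value by a valid inequality.

**Lemma 3.** *Let $h_0,h_1,\dots$ be i.i.d. convex $L$-smooth functions with mean $F$ and square-integrable gradients. Let $G_k=\nabla h_k(w_k)$ and $w_{k+1}=w_k-\eta_kG_k$. Suppose that the $\eta_k$ are i.i.d. uniform on $[0,\gamma]$ and independent of the $h_k$, with $\gamma\le1/L$. Then, for every $T\ge1$,*
$$u_T\le\frac1T\sum_{k<T}u_k+\frac{2\gamma}{3T}\sum_{k\le T}\mathbb E\|G_k\|^2.\tag{9}$$

**Theorem 2.** *Let Assumption 1 hold.*

*(a) For $\gamma\le1/L$ and every $T\ge1$, the method of Section 3.2 satisfies*
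$$\mathbb EF(w_T)-F_*\le\frac{7D^2}{\gamma T}+12\gamma\sigma^2.$$

*(b) Let $F$ be a $\mu$-strongly convex finite sum, and let $\gamma\le1/(32L)$. Put $\Psi(w)=\|w-w_*\|^2+\frac{\gamma m}4(F(w)-F_*)$. For all $m,b\ge1$, Algorithm 1 satisfies*
$$\mathbb E\Psi(\widetilde w_s)\le\big(1+\min\{1,\gamma m\mu/8\}\big)^{-s}\,\Psi(\widetilde w_0).$$

**Proof.** Lemma 3 and Theorem 2 are proved in Appendix A.6. □

Take $b\le n$, $m=\lceil n/b\rceil$ and $\gamma=1/(32L)$. Algorithm 1 then reduces $\mathbb E\Psi$ by a factor $\epsilon\le1/2$ with $O((n+bL/\mu)\log(1/\epsilon))$ component gradients. For $b=1$, this is the complexity known for randomly selected snapshots. By comparison, the last-iterate analysis of Tan et al. (2016) uses step sizes of order $\mu/L^2$.

Stopping at a random time also avoids the logarithm, by the classical argument. Theorem 2 shows that independent step sizes suffice even when the stopping time is fixed.

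## 5. A worst-case example

**Theorem 3.** *Fix $c\in(0,1/2)$. There is $c'>0$ with the following property. For all sufficiently large $T$ and every $n\ge T^{1+c}$, there is a finite sum with components $f_i(w)=H(w)-\langle v_i,w\rangle$ that satisfies Assumption 1 with*
$$L=T^{-1+c},\qquad\sigma_*^2\le2,\qquad D^2\le T,$$
*and on which SGD with $b=1$ and $\eta_k=1$ has*
$$\mathbb EF(w_T)-F_*\ge c'\,\frac{\log T}{\log\log T}.$$

**Proof.** See Appendix A.7. □

In this example, $D^2/(\eta T)+\eta\sigma^2\le3$. Taking $n=\lceil T^{1+c}\rceil$ shows that the right side of (8) cannot be replaced by any positive power of $T$.

The noise is additive and bounded. If it is replaced by Gaussian noise with the same covariance, Theorem 1 bounds the error on the same objective by an absolute constant. The first two moments of the noise therefore do not determine the order of the last-iterate error, even when $\eta L\to0$.

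## 6. Discussion

Our upper bounds concern expected errors in unconstrained problems. The powers of $\log T$ in (8) have not been optimized, so Theorem 1 should be read mainly as an asymptotic result.

For the usual scaling $\eta L\asymp T^{-1/2}$ and $b=1$, there is no logarithm when $n\le T^{1/2-c}$. A nearly logarithmic loss is possible when $n\ge T^{1+c}$, since the example of Theorem 3 is also smooth with any larger constant. The range between these bounds remains open.

Theorem 2 needs an upper bound on $L$ and step sizes independent of the trajectory. It does not cover the Barzilai–Borwein rule itself.

## 7. Conclusion

For smooth convex components and small step sizes, the last iterate of SGD can lose a logarithmic factor only if its noise remains non-Gaussian for a long time. On a fixed finite sum with a bounded solution set, the standard schedule attains $O(1/\sqrt T)$ without averaging. For sufficiently large sums, a nearly logarithmic loss does occur. Uniform random step sizes remove this loss and justify last-iterate snapshots in mS2GD.

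## Appendix

### A.1. Basic estimates

A convex $L$-smooth function $g$ satisfies (Nesterov, 2004)
$$g(y)\ge g(x)+\langle\nabla g(x),y-x\rangle+\tfrac1{2L}\|\nabla g(x)-\nabla g(y)\|^2.\tag{10}$$
Apply this to $F_S$ and average. We obtain
$$\mathbb E\|\nabla F_S(w)-\nabla F_S(w_*)\|^2\le\min\{2L(F(w)-F_*),\ L\langle\nabla F(w),w-w_*\rangle\}.\tag{11}$$
For iteration (3), it follows that
$$\mathbb E\|G_k\|^2\le(\sigma+\sqrt{2Lu_k})^2\le2\sigma^2+4Lu_k.$$
We can also write $G_k=\nabla F(w_k)+\xi_k+e_k$, where $e_k$ is conditionally centered. Both $\mathbb E\|e_k\|^2$ and $\mathbb E\|\nabla F(w_k)\|^2$ are at most $2Lu_k$.

By convexity,
$$\mathbb E\operatorname{dist}^2(w_{k+1},\Omega_*)\le\mathbb E\operatorname{dist}^2(w_k,\Omega_*)-2\eta_ku_k+\eta_k^2\,\mathbb E\|G_k\|^2.\tag{12}$$
Since $\eta_k\le1/(2L)$, this proves the stated bound on $R_T$.

Write $\eta=\eta_T$. For $T/2\le k\le T$, Assumption 2 gives
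$$\eta\le\eta_k\le\big(1+2(T-k)/T\big)\eta\le2\eta.$$
Smoothness gives $u_{k+1}\le u_k+\frac L2\eta_k^2\,\mathbb E\|G_k\|^2$. For these $k$, therefore,
$$u_{k+1}+\eta\sigma^2\le(1+4\eta L)(u_k+\eta\sigma^2).\tag{13}$$

### A.2. Proof of Lemma 1

We use the following theorem of Zhai (2018). For $N$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $\beta$, their sum divided by $\sqrt N$ is within $W_2$ distance $5\sqrt d\,\beta(1+\log N)/\sqrt N$ of the Gaussian with the same covariance.

Put $N=b\ell$. In case 2, the second term of (4) is then at most $25A(1+\log N)^2/N$.

In case 1 we may assume $n\ge2$. Apply the theorem to the vectors $\mathbf e_i-\mathbf 1/n\in\mathbb R^n$. Apply one uniformly random coordinate permutation to both members of an optimal coupling, which preserves both marginals. Their difference $E$ lies in $\mathbf 1^\perp$, and its second-moment matrix is a multiple of the projection onto that subspace. Since $\sum_i\nabla f_i(w_*)=0$,
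$$\mathbb E\Big\|\sum_iE_i\nabla f_i(w_*)\Big\|^2=\frac n{n-1}\,\sigma_*^2\,\mathbb E\|E\|^2.$$
The second term of (4) is thus at most $50A(1+\log N)^2/N$, with $A=n$.

If $N=tn_0$ with $t\ge1$, then $A(1+\log N)^2/N\le(3+\log t)^2/t\le C/\sqrt t$. The second term of (4) never exceeds $2$, and it vanishes in case 3. In every case it is therefore at most $C\sqrt{n_0/(b\ell)}$. Now take $\ell=\lceil(1+n_0/b)^{1/3}(\eta_TL)^{-2/3}\rceil$. □

### A.3. Proof of Lemma 2

Since $\nabla F$ is Lipschitz, (5) has a unique solution with locally bounded second moments. Expanding $F(X_{t+h})$ around $X_t$, with quadratic remainder, shows that $U$ is locally Lipschitz.

Let $\varphi$ be nondecreasing and Lipschitz, with $\varphi(0)=0$. Using the same Brownian motion, solve
$$dY_t=-\varphi'(t)\nabla F(Y_t)\,dt-\sqrt{\eta\varphi'(t)}\,dZ_t,\qquad Y_0=X_0.\tag{14}$$
Then $Y_t$ has the law of $X_{\varphi(t)}$. Convexity gives
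$$\langle\nabla F(X),X-Y\rangle\ge F(X)-F(Y)\ge\langle\nabla F(Y),X-Y\rangle.$$
Apply Itô's formula to $\|X-Y\|^2$ and drop the nonnegative terminal value. This yields
$$\int_0^t(1-\varphi'(s))\big(U(s)-U(\varphi(s))\big)\,ds\le\frac{\eta\sigma^2}2\int_0^t\big(1-\sqrt{\varphi'(s)}\big)^2ds.\tag{15}$$
The choice $\varphi=0$ gives
$$\bar U(t):=\frac1t\int_0^tU(s)\,ds\le U(0)+\frac{\eta\sigma^2}2.$$

Next take $\varphi(s)=s-\epsilon a(s)$, where $a$ is Lipschitz and $a(0)=0$. Divide (15) by $\epsilon^2$ and let $\epsilon\downarrow0$. By dominated convergence, for every $t>0$,
$$\int_0^ta\,a'\,U'\,ds\le\frac{\eta\sigma^2}8\int_0^t(a')^2\,ds.\tag{16}$$
For $a(s)=s$, integration by parts gives $U(t)\le\bar U(t)+\eta\sigma^2/8\le B$.

For the second claim, put $\theta=\sqrt{h/t}$. Use (16) on $[0,t+h]$ with
$$a(s)=s\sqrt{\theta/t}\quad(s\le t),\qquad a(s)=\sqrt{\theta t+2(s-t)}\quad(s\ge t).$$
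The left side equals $\theta(U(t)-\bar U(t))+U(t+h)-U(t)$. Also $\int(a')^2\le\theta+h/(\theta t)=2\theta$. Since $U(t)\ge0$,
$$U(t+h)-U(t)\le\theta\big(\bar U(t)+\eta\sigma^2/4\big)\le\theta B.\qquad\square$$

### A.4. Proof of Theorem 1

Write $\eta=\eta_T$, $\varepsilon=\varepsilon_T$ and $R=R_T$. Let $\ell$ attain the minimum in (4), so that $\ell\eta L\le\varepsilon\le1$. We first compare SGD with a diffusion run at a variable speed.

**Lemma 4.** *Let $N\ell\le T/2$, $j=T-N\ell$ and $\varepsilon'=\varepsilon+N\ell/T$. Start (5) at a square-integrable function $X_0$ of $w_j$, and let $U$ and $B$ be as in Lemma 2. For $a_0,\dots,a_{N-1}\in[0,2]$, put $t_r=\ell\eta\sum_{i<r}a_i$. Then*
$$\sum_{r<N}(1-a_r)\big(u_{j+r\ell}-U(t_r)\big)\le\frac{\mathbb E\|w_j-X_0\|^2}{2\ell\eta}+CB\sum_{r<N}(1-a_r)^2+C\varepsilon'\sum_{r<N}(u_{j+r\ell}+B).\tag{17}$$

**Proof.** Divide the iterations from $j$ on into blocks of length $\ell$. Divide Brownian time into blocks of length $\ell\eta$. Let $V_r$ be $\eta^{-1/2}$ times the increment of $Z$ over block $r$, so that $V_r\sim\mathcal N(0,\ell\Sigma)$.

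By (4), we can couple the mini-batches and the Brownian increments of block $r$ so that
$$\mathbb E\Big\|\sum_k\xi_k-V_r\Big\|^2\le\varepsilon\ell\sigma^2.$$
To do so, couple the two sums optimally and then sample each side conditionally on its sum. Use independent couplings in different blocks, independently of $w_j$. Sums over $k$ and time integrals below run over block $r$.

Let $Y$ solve (14) with $\varphi'=a_r$ on block $r$. Let $x$ and $y$ be the values of SGD and of $Y$ at the start of this block. Then $\mathbb EF(y)-F_*=U(t_r)$. Put $B_r=u_{j+r\ell}+B$.

Within the block, $u_k\le CB_r$ by (13), and $\mathbb EF(Y_t)-F_*\le B$ by Lemma 2. Splitting each increment into drift and noise therefore gives
$$\mathbb E\|w_k-x\|^2+\mathbb E\|Y_t-y\|^2\le C\ell\eta B_r.\tag{18}$$

Over the block, the difference $x-y$ changes by
$$\begin{aligned}\Delta={}&-\sum_k\eta_k\nabla F(w_k)+a_r\int\nabla F(Y_t)\,dt-\sum_k\eta_ke_k\\&-\sum_k(\eta_k-\eta)\xi_k-\eta\Big(\sum_k\xi_k-V_r\Big)-\eta(1-\sqrt{a_r})V_r.\end{aligned}$$
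Each of the first three terms has second moment at most $CL(\ell\eta)^2B_r$. The fourth and fifth have second moment at most $C\varepsilon'\ell\eta B$. The sixth has second moment at most $(1-a_r)^2\ell\eta B$. Hence
$$\mathbb E\|\Delta\|^2\le C\ell\eta\big(\varepsilon'B_r+(1-a_r)^2B\big).$$

The last four terms are centered given the earlier blocks, so they do not contribute to $\mathbb E\langle x-y,\Delta\rangle$. For the first two, convexity and smoothness give
$$\langle\nabla F(z),x-y\rangle\ge F(x)-F(y)-\tfrac L2\|z-x\|^2.$$
Use this with $z=w_k$. Use it again with $z=Y_t$ and with $x$ and $y$ exchanged. Together with (18), this gives
$$\mathbb E\langle x-y,\Delta\rangle\le-\Big(\sum_k\eta_k-a_r\ell\eta\Big)\big(u_{j+r\ell}-U(t_r)\big)+C\varepsilon\ell\eta B_r.$$
Replacing $\sum_k\eta_k$ by $\ell\eta$ costs at most $C\varepsilon'\ell\eta B$. Finally, expand $\|x-y+\Delta\|^2$, sum over the blocks, and drop the terminal squared distance. □

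Take all $a_r=0$ in (17). If $\varepsilon'\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$, the sum of the $u_{j+r\ell}$ on the right can be absorbed on the left. This gives
$$\sum_{r<N}u_{j+r\ell}\le\frac{\mathbb E\|w_j-X_0\|^2}{\ell\eta}+CNB.\tag{19}$$

We now prove the theorem.

*Step 1: reductions.* Fix a power of two $K_0\ge16$ with $3/K_0^2\le\varepsilon_0$. By enlarging $C$, we may assume $\delta\le\delta_0$ for a small absolute constant $\delta_0\le K_0^{-3}$.

If $\delta T<\ell$, then $u_T\le LR^2/2\le R^2/(\delta\eta T)$, and we are done. So assume $\delta T\ge\ell$. Then $T\ge1/\delta_0$, and for $\delta_0$ small enough we have $\varepsilon\le K_0^{-2}$.

Put $Q=R^2/(\eta T)+\eta\sigma^2$. Let $H$ be the largest power of two with $H\ell\le T/K_0^2$. For powers of two $1\le h\le H$, define the window averages
$$A(h)=\frac1h\sum_{h<i\le2h}u_{T-i\ell}.$$
Apply (19) with $N=2H$ and with $X_0$ the projection of $w_j$ onto $\Omega_*$. It gives
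$$A(h)\le CQ\qquad\text{if }h\ell>T/K_0^3.\tag{20}$$

*Step 2: adjacent windows.* Let $h\ell\le T/K_0^3$. Let $K$ be the largest power of two not exceeding $\min\{\varepsilon^{-1/2},(T/(h\ell))^{1/3}\}$. Then $K\ge K_0$ and $Kh\le H$.

Choose $N\in(Kh,2Kh]$ with $u_{T-N\ell}\le A(Kh)$, and take $X_0=w_{T-N\ell}$. Then
$$B\le A(Kh)+\eta\sigma^2,\qquad\varepsilon'\le3/K^2.$$
Put $\theta=K^{-1/2}$ and $t_*=(N-2h)\ell\eta$. By (19), the last term of (17) is at most $CBh\theta^2$.

First take $a_r=1-\theta$ for $N-2h\le r<N-h$, and $a_r=1$ otherwise. The corresponding times $t_r$ lie in $[t_*,t_*+h\ell\eta]$. By (17) and (6),
$$A(h)\le U(t_*)+C\theta B.$$

Next take $a_r=1+\theta$ for $N-4h\le r<N-2h$, and $a_r=1$ otherwise. By (17), $A(2h)$ is at least the mean of the corresponding values $U(t_r)$, minus $C\theta B$. At least a fraction $1-\theta$ of these times lie in $[t_*-2h\ell\eta,t_*]$, where (6) gives $U(t_r)\ge U(t_*)-C\theta B$. Since $0\le U\le B$,
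$$A(2h)\ge U(t_*)-C\theta B.$$

Combining the two estimates gives
$$A(h)\le A(2h)+C\theta_h\big(A(Kh)+\eta\sigma^2\big),\qquad\theta_h=\varepsilon^{1/4}+(h\ell/T)^{1/6}.\tag{21}$$

*Step 3: summation over scales.* Put $M(h)=\eta\sigma^2+\max_{h'\ge h}A(h')$. By (21), $M(h)\le(1+C\theta_h)M(2h)$. Moreover,
$$\sum_h\theta_h\le C\varepsilon^{1/4}\log T+C\le C.$$
With (20), this proves $A(h)\le CQ$ for every $h$.

Choose a power of two $h_0$ with $\delta T/2<h_0\ell\le\delta T$. Since $A(1)=u_{T-2\ell}$, (13) gives $u_T\le A(1)+C\varepsilon Q$. Summing (21) over $h<h_0$ yields
$$u_T\le A(h_0)+C\big(\varepsilon^{1/4}\log T+\delta^{1/6}\big)Q.\tag{22}$$

*Step 4: the leading constant.* Use (13) to compare each term of $A(h_0)$ with the $\ell$ values that precede it. This gives
$$A(h_0)\le\bar u+C\varepsilon(\bar u+\eta\sigma^2),$$
where $\bar u$ is the mean of $u_k$ over $h_0\ell$ consecutive indices among the last $3\delta T$.

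At these indices, $\eta\le\eta_k\le(1+6\delta)\eta$, and
$$\mathbb E\|G_k\|^2\le(1+\sqrt\varepsilon)\sigma^2+4Lu_k/\sqrt\varepsilon.$$
Sum (12) over them and use $\eta L\le\varepsilon$. We obtain
$$2\eta(1-8\sqrt\varepsilon)\,\bar u\le\frac{R^2}{h_0\ell}+(1+6\delta)^2(1+\sqrt\varepsilon)\eta^2\sigma^2.$$
Substitution into (22) proves (7). □

### A.5. Proof of Corollary 1

In part (a), $R_T^2\le3D^2$. Apply (7) with $\delta=1$.

In part (b), Lemma 1 gives $\varepsilon_T^{1/4}\log T\to0$. It suffices to prove $R_T^2=o(\eta_T^2T)$, since we may then let $T\to\infty$ and $\delta\downarrow0$ in (7).

In both cases, $\|\xi_k\|\le\beta$ for some $\beta$. By (10),
$$\|w_{k+1}-w_*\|^2\le\|w_k-w_*\|^2-2\eta_k\langle\xi_k,w_k-w_*\rangle+2\eta_k^2\beta^2.$$
Put $P_k=D^2+2\beta^2\sum_{j<k}\eta_j^2$, so that $P_k=O(k^{1-2a}\log k)$. Then $\|w_k-w_*\|^2$ is at most $P_k$ plus a martingale of variance at most $2P_k^2$. Hence $\mathbb E\|w_k-w_*\|^4\le3P_k^2$. Theorem 1 also gives $u_k=O(k^{-a}\log k)$.

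Fix $r>0$. Since $F$ is convex and $\Omega_*$ is compact, there is $\alpha>0$ such that $F(w)-F_*\ge\alpha\operatorname{dist}(w,\Omega_*)$ whenever this distance is at least $r$. Hölder's inequality gives
$$\mathbb E\operatorname{dist}^2(w_k,\Omega_*)\le r^2+(u_k/\alpha)^{2/3}(3P_k^2)^{1/3}=r^2+o(k^{1-2a}).$$
Since $a\le1/2$ and $r$ is arbitrary, the claim follows. □

### A.6. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** For $\epsilon\in(0,1)$, put
$$\eta_k'=\frac{(\eta_k-\gamma\epsilon)_+}{1-\epsilon},\qquad y_0=w_0,\qquad y_{k+1}=y_k-\eta_k'\nabla h_k(y_k).$$
The step $\eta_k'$ is zero with probability $\epsilon$ and is otherwise uniform on $[0,\gamma]$. Thus $y_k$ has the law of the original iteration after an independent $\operatorname{Bin}(k,1-\epsilon)$ number of steps. In particular,
$$\mathbb EF(w_k)-\mathbb EF(y_k)=\epsilon k(u_k-u_{k-1})+O_k(\epsilon^2)\qquad(k\ge1).$$
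The difference $\eta_k-\eta_k'$ is uniform on $[0,\gamma\epsilon]$.

Let $G_k'=\nabla h_k(y_k)$. Apply (10) in both directions, and use
$$\|\eta_kG_k-\eta_k'G_k'\|^2\le2(\eta_k-\eta_k')^2\|G_k\|^2+2\eta_k'^2\|G_k-G_k'\|^2.$$
Since $2\eta_k'^2\le(\eta_k+\eta_k')/L$, we obtain
$$\|w_{k+1}-y_{k+1}\|^2\le\|w_k-y_k\|^2-2(\eta_k-\eta_k')\big(h_k(w_k)-h_k(y_k)\big)+2(\eta_k-\eta_k')^2\|G_k\|^2.$$
Take expectations and sum over $0\le k\le T$. Divide by $\gamma\epsilon^2$ and let $\epsilon\downarrow0$. This gives
$$\sum_{k=1}^Tk(u_k-u_{k-1})\le\frac{2\gamma}3\sum_{k\le T}\mathbb E\|G_k\|^2,$$
which is (9). □

**Proof of Theorem 2.** Put $d_k=\mathbb E\|w_k-w_*\|^2$ and $c_k=\mathbb E\langle\nabla F(w_k),w_k-w_*\rangle$. Then $c_k\ge u_k$, and in both parts
$$d_{k+1}=d_k-\gamma c_k+\tfrac{\gamma^2}3\,\mathbb E\|G_k\|^2.\tag{23}$$

(a) By (11), $\mathbb E\|G_k\|^2\le2Lc_k+2\sigma^2$. Hence (23) gives
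$$\sum_{k\le T}c_k\le3D^2/\gamma+2\gamma\sigma^2(T+1).$$
By (9),
$$Tu_T\le\tfrac73\sum_{k\le T}c_k+\tfrac43\gamma\sigma^2(T+1)\le7D^2/\gamma+6\gamma\sigma^2(T+1).$$

(b) Condition on the snapshot. Lemma 3 applies with
$$h_k(w)=F_{S_k}(w)-\langle\nabla F_{S_k}(\widetilde w)-\nabla F(\widetilde w),w\rangle.$$
By (11), $\mathbb E\|\nabla h_k(w_*)\|^2\le2Lu_0$. Therefore
$$\mathbb E\|G_k\|^2\le\min\{2Lc_k,4Lu_k\}+4Lu_0.$$
Put $\bar c=\frac1m\sum_{k<m}c_k$. Since $\gamma L\le1/32$, (9) and (23) give
$$u_m\le\tfrac{25}{24}\bar c+\tfrac16u_0+\tfrac1{12}u_m,\qquad d_m\le d_0-\tfrac78\gamma m\bar c+\tfrac1{24}\gamma mu_0.$$
Eliminating $\bar c$ yields
$$d_m+\tfrac34\gamma mu_m\le d_0+\tfrac14\gamma mu_0.$$
Since $u_m\ge\mu d_m/2$, the left side is at least $(1+\gamma m\mu/8)d_m+\frac12\gamma mu_m$. This proves the claimed contraction for one epoch, and the result follows by induction. □

### A.7. Proof of Theorem 3

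Notation in this subsection is local, and constants may depend on $c$. We prescribe the iterates and their gradients, and then interpolate them by a convex function. We use the following result of Taylor et al. (2017): finitely many triples of a point, a gradient and a value that satisfy (10) for every ordered pair are realized by a convex $L$-smooth function.

Put $s=c/5$, $\omega=T^{-1+s}$, $\ell=T^{1-3s}$ and $L=T^{-1+c}$. Then
$$\ell\omega^2=\frac{\omega}{\ell L}=\frac{\omega T^{1-c}}{\ell}=T^{-1-s},\qquad\ell\omega=\frac1{\ell L}=T^{-2s},\qquad\frac{\omega^2}L=T^{-1-3s}.\tag{24}$$
Complex inner products are linear in their first argument.

The construction has two parts. Lemma 5 gives a curve along which the objective can grow, provided an antisymmetric term is added to the convexity inequality. We then use the sampling noise to produce that term.

**Lemma 5.** *For large $T$, there are smooth curves $z$ and $\psi$ on $[0,T+1]$ in complex Hilbert spaces, and a real function $\Phi$, with the following properties. Both curves vanish for $t\le T/16$, and*
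$$\Phi(0)=0,\qquad\Phi(T)\ge\frac{\log T}{C\log\log T},$$
$$\|\psi^{(j)}\|\le C\omega^j\ \ (j=0,1,2),\qquad\|\dot z\|^2\le C\omega,\qquad\|\ddot z\|^2\le C\omega^3.$$
*For all $t,t'$, with $h=|t-t'|$, we have $\|z(t)-z(t')\|^2\le Ch$ and*
$$\Phi(t)-\Phi(t')\le\operatorname{Im}\langle\psi(t),\psi(t')\rangle-\operatorname{Re}\langle\dot z(t),z(t)-z(t')\rangle+Ch/T.\tag{25}$$

**Proof.** Put $a=1/\log T$, $\theta=a^2$ and $\Lambda=20\log\log T$. Define
$$\tau(t)=T+1+\omega^{-1}-t,\qquad\lambda(t)=\frac1\Lambda\log\frac{\tau(0)}{\tau(t)},\qquad\Gamma(x)=\Big(\frac x{1+x}\Big)^{3/4}.$$
Let $\zeta$ increase smoothly from $0$ on $[0,T/16]$ to $1$ on $[T/8,T+1]$, with $|\zeta^{(j)}|\le CT^{-j}$ for $j\le2$. For $\nu\in J=[1/(4T),\omega]$, set
$$r(t)=\zeta(t)\big(1+\theta\Gamma(\nu\tau(t))\big),\qquad R(t)=r(t)/\nu,$$
$$z(t)=\sqrt a\,R(t)e^{\mathrm i\nu t},\qquad\psi_1(t)=\sqrt\nu\,z(t).$$
These are functions of $\nu$, regarded as elements of $L^2(J)$.

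Pointwise, $|r^{(j)}|\le C\tau^{-j}$ for $j\le2$. Both $\Gamma'(x)$ and $x\Gamma''(x)$ are square integrable on $(0,\infty)$, so
$$\|\dot R\|^2\le C/\tau,\qquad\|\ddot R\|^2\le C/\tau^3.\tag{26}$$
For $t\ge T/8$, both bounds hold with an additional factor $\theta^2$. Integration gives $\|R(t)-R(t')\|^2\le Ch$. We also have
$$a\int_J\frac{d\nu}\nu\le C,\qquad\int_0^\infty\frac{1-\cos\nu h}{\nu^2}\,d\nu\le Ch.$$
The required norm bounds for $z$ and $\psi_1$ follow.

Fix a smooth, odd, compactly supported function $\phi$ with $\phi(y)=y$ on $[-1,1]$ and $0\le\phi(y)\le y$ for $y\ge0$. By Fourier inversion, $\phi(y)=\int\sin(xy)\,dm(x)$ for a positive measure $m$ with finite moments. A negative sine coefficient is accommodated by replacing $x$ with $-x$. Define
$$\psi_2(t)=\zeta(t)e^{\mathrm ix\lambda(t)}\in L^2(m),\qquad\psi=(\psi_1,\psi_2),$$
$$V(t)=\int_0^t\|\dot R\|^2,\qquad\Phi=\lambda-aV.$$
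By (26), $V\le C$. The claims about $\psi$, $\Phi(0)$ and $\Phi(T)$ follow.

It remains to prove (25). A direct computation, in which the sine terms cancel, gives
$$\operatorname{Im}\langle\psi_1(t),\psi_1(t')\rangle-\operatorname{Re}\langle\dot z(t),z(t)-z(t')\rangle=aI,$$
where
$$I=\int_J\frac{-\dot r(t)}{\nu^2}\big(r(t)-r(t')\cos\nu h\big)\,d\nu.$$
With $y=\lambda(t)-\lambda(t')$, inequality (25) becomes
$$y-\zeta(t)\zeta(t')\phi(y)\le a\big(I+V(t)-V(t')\big)+Ch/T.\tag{27}$$

*The case $t\le T/2$.* Here $I=-\langle\dot R(t),R(t)-R(t')\rangle+O(h/T)$. If $t'\le3T/4$, then $y$, $\phi(y)$, $I$ and $V(t)-V(t')$ are all $O(h/T)$. If $t'>3T/4$, then $h\ge T/4$ and $y<0$, while $\phi$, $I$ and $V$ are bounded. So (27) holds.

*The case $t>T/2$.* If $\zeta(t')<1$, then $h\ge T/4$. We may therefore drop the factors $\zeta$ in (27).

Put $\varrho=h/\tau(t)$ and $\tilde r=1+\theta\Gamma(\nu\tau(t'))$. We have $-\dot r(t)=\theta\nu\Gamma'(\nu\tau(t))\ge0$ and $1-\zeta(t')\cos\nu h\ge\frac12(1-\cos\nu h)$. Hence $I\ge I_1+I_2$, where
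$$I_1=\frac12\int_J\frac{-\dot r(t)}{\nu^2}(1-\cos\nu h)\,d\nu,\qquad I_2=\int_J\frac{-\dot r(t)}{\nu^2}\big(r(t)-\tilde r\big)\,d\nu.$$
Restrict the first integral to $\frac12\le\nu\max\{h,\tau(t)\}\le1$. This gives
$$I_1\ge C^{-1}\theta\min\{\varrho^2,\varrho^{1/4}\}.$$
We bound $I_3=I_2+V(t)-V(t')$ in three ranges.

- If $\varrho\le1/2$, then $t'\ge T/8$, and $I_3=\int_{t'}^t\langle\dot R(v)-\dot R(t),\dot R(v)\rangle\,dv=O(\theta^2\varrho^2)$.
- If $\varrho>1/2$ and $t'>t$, then $I_2\ge0$. Hence $I_3\ge-C\theta^2\log T$.
- If $\varrho>1/2$ and $t'<t$, then $V(t)\ge V(t')$. The bounds $\Gamma'(x)\le x^{-1/4}$ and $\Gamma(x)\le\min\{1,x^{3/4}\}$ give $I_3\ge-C\theta^2(1+\varrho)^{1/4}$.

Since $\theta\log T\to0$, we conclude that
$$a\big(I+V(t)-V(t')\big)\ge C^{-1}a^3\min\{\varrho^2,\varrho^{1/4}\}.$$
If $y\le1$, then $y-\phi(y)\le0$, and (27) holds. If $y>1$, then $1+\varrho>(\log T)^{20}$. The last lower bound is then at least $C^{-1}\log^2T$, which exceeds $y\ge y-\phi(y)$. □

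We now prove the theorem. Multiply $z$ and $\psi$ by a small constant $\epsilon$, and multiply $\Phi$ by $\epsilon^2$. The error term in (25) becomes $C\epsilon^2h/T$. The constants $C$ below do not depend on $\epsilon$. From now on, $\psi_k$ and $z_k$ denote $\psi(k)$ and $z(k)$.

*Step 1: admissible samples.* Let $M=\lceil2/c\rceil$. Call a sequence $(i_1,\dots,i_k)$ with $k\le T$ *admissible* if both conditions below hold:

- No index occurs more than $M$ times.
- At most $10T^{1-c}$ positions carry a repeated index.

Prefixes of admissible sequences are admissible. For a random sequence of length $T$, the first condition fails with probability at most $T^{M+1}/n^M\le1/T$. The second fails with probability at most $1/10$, by Markov's inequality. The sequence is therefore admissible with probability at least $1/2$.

Put $\alpha=1/(4MT)$ and $\rho=1-1/\ell$. To an admissible sequence, associate
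$$p=\sum_{j\le k}(1-\alpha)^{k-j}\mathbf e_{i_j},\qquad q=\sum_{j\le k}\rho^{k-j}\mathbf e_{i_j}.$$
Then $q\in[0,M]^n$ and $\|q\|^2\le M\ell$. Each $p_i$ lies in $[N_i-\frac14,N_i]$, where $N_i$ is the multiplicity of $i$. Thus two admissible sequences of lengths $k$ and $k'$ satisfy
$$\|p-p'\|^2\ge h/2,\qquad\text{where } h=|k-k'|.\tag{28}$$

For a Lipschitz function $U:[0,M]\to\mathbb C$ with $U(0)=0$, define
$$E_q(U)=\sum_iU(q_i)-\ell\int_0^1U(x)\,\frac{dx}x.$$
Replacing $\sum_iU(q_i)$ by $\sum_{j<k}U(\rho^j)$ costs at most $2\operatorname{Lip}(U)$ per repeated position. For $k\ge T/20$, the latter sum differs from the integral term by $O(\operatorname{Lip}(U))$. Hence
$$|E_q(U)|\le CT^{1-c}\operatorname{Lip}(U)\qquad(k\ge T/20).\tag{29}$$

*Step 2: the prescribed data.* Let $\chi(x)=(e^{2\pi\mathrm ix}-1)/\sqrt{2\pi}$. This function has period one, vanishes at zero, and satisfies $\int_0^1\chi'\bar\chi=\mathrm i$. Define
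$$\Theta_k(x)=\chi(x)\psi_k-\chi(\rho x)\psi_{k+1},\qquad U_{kk'}(x)=\int_0^x\operatorname{Re}\langle\Theta_k(v),\chi'(v)\psi_{k'}\rangle\,dv.$$
We can write
$$\Theta_k(x)=\big(\chi(x)-\chi(\rho x)\big)\psi_k+\chi(\rho x)(\psi_k-\psi_{k+1}).$$
Since $\omega\le1/\ell$, it follows that on $[0,M]$,
$$\Theta_k(0)=0,\qquad\operatorname{Lip}(\Theta_k)\le\frac{C\epsilon}\ell,\qquad\operatorname{Lip}(\Theta_k-\Theta_{k'})\le\frac{C\epsilon}\ell\min\{1,\omega h\}.\tag{30}$$

To each admissible sequence, assign the point, gradient and value
$$\begin{aligned}w&=\big(p,\ q,\ (\chi(q_i)\psi_k)_{i\le n},\ z_k\big),\\g&=\big(\alpha p,\ q/\ell,\ (\Theta_k(q_i))_{i\le n},\ z_k-z_{k+1}\big),\\H&=\tfrac\alpha2\|p\|^2+\tfrac1{2\ell}\|q\|^2+\Phi(k)+E_q(U_{kk}).\end{aligned}$$
Put $v_i=(\mathbf e_i,\mathbf e_i,0,0)$. Since $\chi$ has period one, appending the index $i$ changes $w$ to $w-g+v_i$. We regard all these vectors as elements of their finite-dimensional real span.

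*Step 3: the interpolation inequality.* Put $\mu=\alpha/8$. We claim that any two admissible sequences satisfy
$$H'-H+\langle g,w-w'\rangle\ge\tfrac2L\|g-g'\|^2+\mu\|w-w'\|^2.\tag{31}$$
Write $\Delta=h/T+\|q-q'\|^2/\ell$. The third block contributes $S_1+S_2$ to $\langle g,w-w'\rangle$, where
$$S_1=\sum_i\operatorname{Re}\langle\Theta_k(q_i),\chi(q_i)(\psi_k-\psi_{k'})\rangle,$$
$$S_2=\sum_i\operatorname{Re}\langle\Theta_k(q_i),(\chi(q_i)-\chi(q_i'))\psi_{k'}\rangle.$$

For $k\ge T/20$, (29) gives
$$\sum_i\big(\chi(q_i)-\chi(\rho q_i)\big)\bar\chi(q_i)=\mathrm i+O(T^{1-c}/\ell).$$
The part of $\Theta_k$ that contains $\psi_k-\psi_{k+1}$ contributes $O(\epsilon^2\ell\omega^2h)$ to $S_1$. By (24),
$$S_1=\operatorname{Im}\langle\psi_k,\psi_{k'}\rangle+O(\epsilon^2h/T).$$
This also holds for $k<T/20$, because then $\psi_k=\psi_{k+1}=0$.

By (30), the $i$th term of $S_2$ equals
$$U_{kk'}(q_i)-U_{kk'}(q_i')+O\big(\epsilon^2(q_i-q_i')^2/\ell\big).$$
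Therefore $S_2=E_q(U_{kk'})-E_{q'}(U_{kk'})+O(\epsilon^2\Delta)$.

The functions $U_{kk'}-U_{kk}$ and $U_{kk'}-U_{k'k'}$ have Lipschitz constants $O(\epsilon^2\omega h/\ell)$. The first vanishes if $k<T/20$, and the second vanishes if $k'<T/20$. By (29) and (24),
$$S_2=E_q(U_{kk})-E_{q'}(U_{k'k'})+O(\epsilon^2\Delta).$$

The fourth block contributes $-\operatorname{Re}\langle\dot z(k),z_k-z_{k'}\rangle+O(\epsilon^2\omega^2h)$. Add the four blocks and use (25). The left side of (31) is at least
$$\tfrac\alpha2\|p-p'\|^2+\tfrac1{2\ell}\|q-q'\|^2-C\epsilon^2\Delta.$$

For the right side, Lemma 5 and (30) give
$$\|g-g'\|^2\le\alpha^2\|p-p'\|^2+C\big(\|q-q'\|^2/\ell^2+\omega h/\ell+\omega^2h\big),$$
$$\|w-w'\|^2\le\|p-p'\|^2+C\big(\|q-q'\|^2+\ell\omega h+\epsilon^2h\big).$$
By (24), the right side of (31) is at most
$$\tfrac\alpha4\|p-p'\|^2+(C\epsilon^2+o(1))\Delta.$$
By (28), $\frac\alpha4\|p-p'\|^2\ge h/(32MT)$. Thus (31) holds when $\epsilon$ is small and $T$ is large.

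*Step 4: conclusion.* By (31), the triples $(w,\ g-\mu w,\ H-\frac\mu2\|w\|^2)$ satisfy (10) with constant $L/2$. Interpolate them and add $\frac\mu2\|\cdot\|^2$. This gives a $\mu$-strongly convex, $L$-smooth function $H$ with the prescribed values and gradients. The empty sequence gives $H(0)=0$ and $\nabla H(0)=0$.

Set $f_i=H-\langle v_i,\cdot\rangle$ and $w_0=0$. Then $\sigma_*^2\le2$. The mean $\bar v$ of the $v_i$ has squared norm $2/n$, so for large $T$,
$$D^2\le\frac2{n\mu^2}\le T,\qquad F_*\le F(0)=0.$$
On an admissible sample sequence, SGD follows the prescribed points. At time $T$, we have $\langle\bar v,w_T\rangle\le2T/n$ and $E_q(U_{TT})=o(1)$. Hence
$$F(w_T)-F_*\ge\Phi(T)-o(1)$$
with probability at least $1/2$. The error is always nonnegative, so the theorem follows. □
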